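\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}[1][Proof]{\par\noindent{\it #1.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Exact relations between the auto and crosscorrelograms of LIF neurons with shared filtered noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two uncoupled leaky integrate-and-fire (LIF) neurons, with different and unknown parameters, receive Gaussian noise through independent types of synapses with decay times $\tau_l$. A fraction $c_l$ of each type is shared. We prove that, for generic decay times, $c_l^2$ equals the cross-ratio of the residues at $-1/\tau_l$ of the Laplace transforms of the four spike correlograms. Neither weak correlation nor a separation of time scales is assumed. If the slowest synapse is slow enough, its shared fraction is given by the tails of the correlograms, with no genericity condition. For identical cells the crosscorrelogram is then the autocorrelogram shifted by $\tau_1\ln(1/c_1)$, with an error that, at lags of order $\tau_1$, is smaller than every power of $1/\tau_1$. The main step is a bound on the time in which a LIF neuron forgets its voltage, uniform across the sub and suprathreshold regimes.
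\end{abstract}

\maketitle

An extracellular recording shows how often two neurons fire together. One would like to infer from it how much input they share. Moreno-Bote and Parga \cite{MP} found adiabatic approximations to the auto and crosscorrelograms of LIF neurons with slow synapses, and proposed to read the shared fraction $c$ from the curve relating it to the spike count correlation. That curve depends on the threshold, the reset, the membrane time constant, and the mean and variance of the input, none of which is recorded. The linear response theory for small $c$ has the same difficulty \cite{dlR}. Exact correlograms at all $c$ are known for threshold-crossing units, which have no reset \cite{Tch}. For the LIF neuron there is a Fredholm theory of the firing rate under filtered noise \cite{vVF}, and a rigorous spectral theory under white noise \cite{FVM}.

Here we show that the autocorrelograms themselves supply the missing calibration. Take two uncoupled LIF neurons driven by exponentially filtered Gaussian noise. Let $R_{ij}$ be the amplitude of the mode $e^{-t/\tau_l}$ in the correlogram from cell $i$ to cell $j$, where $\tau_l$ is the decay time of synaptic type $l$. For generic decay times, fast or slow, the shared fraction of that type is given by
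\begin{equation}
 c_l^2=\frac{R_{12}R_{21}}{R_{11}R_{22}}
 \label{eq:main}
\end{equation}
(Theorem \ref{th:res}). No cellular parameter appears, and the two cells may differ in all of them. If the longest decay time $\tau_1$ is large enough, its mode dominates the tails, and $c_1$ can be found without even knowing $\tau_1$. For two identical cells of rate $\nu$, the cross and autocorrelation functions of \cite{MP} then obey
\begin{equation}
 CC(t)\simeq\nu\,C\big(t+\tau_1\ln(1/c_1)\big),
 \label{eq:shift0}
\end{equation}
to all orders in $1/\tau_1$ at lags of order $\tau_1$ (Theorem \ref{th:slow}).

If the output were an instantaneous function of the current, both relations would follow from Mehler's formula, as in the classical theory of memoryless devices \cite{BL}. Such a description has been applied to spike trains under slow stimuli \cite{Bre}, and a resemblance between auto and crosscorrelograms is a known sign of slow covariation \cite{Bro}. A LIF neuron has memory, however, and above threshold the leak does not erase it, since the cell keeps the phase of its firing. Most of our work goes into controlling this memory (Theorem \ref{th:forget}).

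\head{The neuron and input models.} Each cell obeys
\begin{equation}
 \tau_m\dot V=-V+\tau_m\Big(\mu+\sum_{l=1}^q I_l\Big),\qquad
 \tau_l\dot I_l=-I_l+\sigma_l\eta_l(t).
\end{equation}
It fires when $V$ reaches $\Theta$ and restarts at $H<\Theta$. The decay times $\tau_1>\dots>\tau_q>0$ are common to both cells. The parameters $\tau_m,\Theta,H,\mu$ and $\sigma_l>0$ belong to each cell separately. The $\eta_l$ are unit Gaussian white noises. Those of type $l$ in the two cells have correlation $c_l\in[0,1]$, and different types are independent. The model of \cite{MP} is the case $q=1$ with identical cells.

When studying one cell we measure time in units of its $\tau_m$ and put $v=(V-\Theta)/(\Theta-H)$. The threshold is then $0$, the reset is $-1$, and
\begin{equation}
 \dot v=-v+u,\qquad u=\bar u+\sum_l s_lz_l,\qquad
 dz_l=-\alpha_lz_l\,dt+\sqrt{2\alpha_l}\,dB_l .
 \label{eq:norm}
\end{equation}
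Here the $B_l$ are Brownian motions, $\alpha_l=\tau_m/\tau_l$, $\bar u=(\mu\tau_m-\Theta)/(\Theta-H)$ and $s_l=\sigma_l\tau_m/[(\Theta-H)\sqrt{2\tau_l}]$. Define
\begin{equation}
 \varepsilon_l=s_l\sqrt{2\alpha_l},\qquad
 \varepsilon^2=\sum_l\varepsilon_l^2,\qquad T=\varepsilon^{-2/3},\qquad
 T_*=\tau_mT=\Big[\frac{(\Theta-H)^2}{\sum_l\sigma_l^2/\tau_l^2}\Big]^{1/3}.
\end{equation}
The state $X=(v,z)\in(-\infty,0)\times\mathbb R^q$, taken right-continuous, is a Markov process with kernel $P_t$. We write $mP_t$ for the evolution of a measure $m$, and $m(g)$ for $\int g\,dm$. The spike times are $t_n$, and the number of spikes in $(0,t]$ is
\begin{equation}
 N(t)=\int_0^t(u-v)\,dt'+v(0)-v(t).
 \label{eq:balance}
\end{equation}
A constant input $a>0$ gives the rate $f(a)=1/\ln(1+1/a)\le a+1$. We set $f(a)=0$ for $a\le0$.

We need some pathwise bounds. The first is a form of the familiar monotonicity of integrate-and-fire dynamics \cite{KHR}. Put
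\[
 Y=|v-\min(u,0)|,\qquad \omega_t=\sup_{0\le t'\le t}|u(t')-u(0)| .
\]

\begin{lemma}\label{lem:path}
Let $v,\hat v$ be driven by continuous inputs $u,\hat u$.

(a) If $u\le\hat u$ and $v(0)\le\hat v(0)$, then $N\le\hat N$ and $N+v\le\hat N+\hat v$. If $u=\hat u$ and $|v(0)-\hat v(0)|\le n$ for an integer $n$, then $|N-\hat N|\le n$ and $|v-\hat v|\le n$ at all times.

(b) $N(t)\le1+t(1+\sup_{[0,t]}|u|)$.

(c) $Y(t)\le e^{-t}Y(0)+1+2\omega_t$.
\end{lemma}

\begin{pf}
Allow the counters to start at any integer. The function $U=N+v$ is continuous, obeys $\dot U=-U+N+u$, and triggers a spike on reaching $N$. The inequality $U\le\hat U$ persists as long as $N\le\hat N$. If $N=\hat N$ and the first cell fires, then $\hat U$ has reached $\hat N$ and the second fires too. So the two inequalities persist together. Applying this to the ordered initial conditions $(0,v)$, $(0,\hat v)$, $(n,v)$ for counter and voltage, where $v\le\hat v\le v+n$, completes (a). Comparison with a constant input gives (b).

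For (c), let $a=\min(u(0),0)$. The function $t'\mapsto a-1-\omega_t-e^{-t'}Y(0)$ is a subsolution on $[0,t]$ that lies below the reset, so it stays below $v$. Also $v(t)-a\le e^{-t}Y(0)+\omega_t$. This is trivial if $a=0$, and otherwise holds because resets only lower $v$. Finally, $|\min(u(t),0)-a|\le\omega_t$.
\end{pf}

Solving eq.~(\ref{eq:norm}) for $z$ and integrating by parts gives
\begin{equation}
 \omega_t\le\sum_l\varepsilon_l\Big(t\sqrt{\alpha_l/2}\,|z_l(0)|+2\sup_{[0,t]}|B_l|\Big).
 \label{eq:osc}
\end{equation}

\head{The correlation functions.} We take the pair in any stationary state, meaning a stationary solution whose future noise increments are independent of its past. Existence is shown after Lemma \ref{lem:compact}.

Iterating Lemma \ref{lem:path}(c) from the remote past gives $Y(0)\le\sum_{n\ge0}e^{-n}(1+2\omega^{(n)})$, with each $\omega^{(n)}$ distributed as $\omega_1$. Hence $\sup_{[0,1]}Y$ has all exponential moments. By the Gaussian concentration inequality, $\sup_{[0,1]}e^{|z|^2/4}$ has all moments of order less than $2$. Therefore
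\begin{equation}
 \E\sup_{[0,1]}\exp\Big[\tfrac32\big(Y+|z|^2/4\big)\Big]\le C,
 \label{eq:mom}
\end{equation}
where $C$ depends only on $q$ and on upper bounds for $\varepsilon$ and the $\alpha_l$.

Let $\nu_i$ be the rate of cell $i$. For $J\subset(0,\infty)$, let $K_{ij}(J)$ be the mean number, per unit time, of pairs formed by a spike of $i$ and a later spike of $j$ with lag in $J$. For identical cells, the notation of \cite{MP} is $K_{11}=\nu C(t)\,dt$ and $K_{12}=CC(t)\,dt$. We treat the $K_{ij}$ as measures and put
\[
 \hat K_{ij}(\lambda)=\int e^{-\lambda t}K_{ij}(dt),\qquad {\rm Re}\,\lambda>0 .
\]
Work in the time unit of cell $j$, and record its state at the spikes of cell $i$:
\[
 m_{ij}=\E\sum_{0<t_n^i\le1}\delta_{X^j(t_n^i)} .
\]
This measure has mass $\nu_i$. It integrates $e^{Y+|z|^2/4}$, by eq.~(\ref{eq:mom}), Lemma \ref{lem:path}(b) and H\"older's inequality. The strong Markov property gives
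\begin{equation}
 K_{ij}(J)=\int\E_x[\,\mbox{number of spikes of $j$ in }J\,]\;m_{ij}(dx).
 \label{eq:K}
\end{equation}
The shared fractions enter only through the following lemma. Put $a_l^i=m_{ii}(z_l)$.

\begin{lemma}\label{lem:mehler}
For $i\ne j$ one has $m_{ij}(z_l)=c_la_l^i$. If the cells are identical and $c_1>0$, then $m_{12}$ and $m_{11}P_{t_c}$ have the same $z_1$-marginal, where $t_c=\tau_1\ln(1/c_1)$.
\end{lemma}

\begin{pf}
The process $w_l=z_l^j-c_lz_l^i$ is an Ornstein-Uhlenbeck process of variance $1-c_l^2$, driven by a noise independent of the noises of cell $i$. The part of $w_l$ generated after time $-t$ is independent of the whole trajectory of cell $i$, and the remainder tends to zero as $t\to\infty$. So $w_l$ is independent of that trajectory. Thus the $z_l$-marginal of $m_{ij}$ arises from that of $m_{ii}$ on multiplying $z_l$ by $c_l$ and adding an independent Gaussian of variance $1-c_l^2$. For $l=1$, this is also the effect of letting $z_1$ evolve for a time $t_c$.
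\end{pf}

\head{The loss of memory of the voltage.} Call a signed measure {\em hidden} if its $z$-marginal vanishes. It is a difference between two distributions that no measurement of the currents can tell apart. Since $z$ is autonomous, $P_t$ preserves hidden measures. Define
\[
 Z_l=\exp\Big(\frac{z_l^2}{4}-\frac{2}{\tanh\alpha_lT}\Big),\qquad
 W=Y+\sum_lZ_l,\qquad \|m\|=\int(1+W)\,d|m| .
\]

\begin{theorem}\label{th:forget}
Suppose that $\varepsilon\le D$ and $\alpha_lT\le D$ for all $l$. There are $C,\kappa>0$, depending only on $q$ and $D$, such that every hidden $m$ satisfies
\begin{equation}
 \|mP_t\|\le Ce^{-\kappa t/T}\|m\|,\qquad t\ge0.
 \label{eq:forget}
\end{equation}
If also $\alpha_lT\ge1/D$ for all $l\ge2$, it suffices that the $z_1$-marginal of $m$ vanish.
\end{theorem}

The mean input $\bar u$ is unrestricted. The scale $T$ has a simple origin. In a time $t$ the current wanders by $\varepsilon\sqrt t$, which displaces the firing phase by about $\varepsilon t^{3/2}$ cycles. The same mechanism mixes a tracer along the streamlines of a shear flow \cite{RY}. The difficulty is that $f'(a)$ diverges at threshold, where spike times also cease to depend continuously on the input. The next lemma covers all currents at once.

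\begin{lemma}\label{lem:overlap}
Suppose that $\alpha_lT\le D$ for all $l$, and let $R\ge1$. Let $x=(v,z)$ and $\hat x=(\hat v,z)$ both have $Y\le R$ and $\alpha_lTz_l^2\le R^2$ for all $l$. Then $P_T(x,\cdot)$ and $P_T(\hat x,\cdot)$ have a common part of mass at least $p(q,D,R)>0$.
\end{lemma}

\begin{pf}
All constants depend only on $q,D,R$. Put $a=u(0)$. For a time $S\le T$ to be chosen, write
\[
 u(Sy)=a+d\,g(y),\qquad d=\varepsilon\sqrt S,\qquad 0\le y\le1 .
\]
Then $g(0)=0$, and $g$ is a deterministic $qR$-Lipschitz function plus a sum of independent processes $(\varepsilon_l/\varepsilon)\int_0^ye^{-\alpha_lS(y-y')}dB_l(y')$, with rescaled Brownian motions.

Choose the type with the largest $\varepsilon_l$ and put $\delta=\alpha_lS\le D$. Let $\varphi$ be either of the two piecewise linear functions specified below. Both take values in $[0,1]$ and vanish at $y=0$ and $y=1$. Projecting the chosen process on $\varphi$ in its Cameron-Martin space gives
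\[
 g=\tilde g+\xi\varphi,\qquad
 {\rm Var}\,\xi=\frac{(\varepsilon_l/\varepsilon)^2}{\int_0^1(\varphi'^2+\delta^2\varphi^2)} .
\]
The centered Gaussian $\xi$ is independent of the rest of the noise, and its density is bounded below on each bounded interval. The rest of the noise determines $\tilde g$ and, because $\varphi(1)=0$, also $z(S)$. Fix $C_1$ so that, with probability at least $1/2$, both the supremum and the H\"older-$1/3$ seminorm of $\tilde g$ are at most $C_1$ in absolute value. Call this event $\mathcal G$. We condition on the rest of the noise and vary $\xi$. A common part obtained at time $S$ persists until time $T$.

\smallskip
{\it Case 1: $a\ge A\varepsilon^{2/3}$}, with a large constant $A$. Let $\ell=\ln(1+1/a)$ be the period at constant input. The logarithmic mean of $a$ and $a+1$ exceeds their geometric mean, so $f'(a)=1/[a(a+1)\ell^2]\ge1$. Define $S\le T$ by
\[
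 S\,d\,f'(a)=\varepsilon S^{3/2}f'(a)=1,
\]
and put $n_*=S/\ell$. Using $1/(a+1)\le\ell\le1/a$, we find
\begin{equation}
 n_*=\Big[\frac{a(a+1)}{\varepsilon}\Big]^{2/3}\ell^{1/3}\ge Ae^{\ell/3},\qquad
 \frac da=\frac{(a+1)\ell}{n_*}\le\frac{1+\ell}{n_*}\le\frac3A .
 \label{eq:scales}
\end{equation}
Let $\varphi$ be the trapezoid equal to $1$ on $[1/3,2/3]$. Take $M=48(32C_1+3R+6)$ and $A=6(C_1+M)$. On $\mathcal G$, for $0\le\xi\le M$, the input stays in $[a/2,2a]$. Thus $v\ge-R$, every interspike interval lies in $[\ell/2,2\ell]$, and the spike times are $C^1$ functions of $\xi$. Moreover $f'$ is within a factor $16$ of $f'(a)$ on $[a/2,2a]$.

We first show that $v(S)$ runs through a full cycle as $\xi$ varies. Comparison with constant inputs gives
\[
 N(S)\big|_{\xi=0}\le1+Sf(a+C_1d),\qquad
 N(S)\big|_{\xi=M}\ge\tfrac{2S}3f(a-C_1d)+\tfrac S3f(a+(M-C_1)d)-3(R+1).
\]
The two counts differ by at least $M/48-32C_1-3R-4=2$. Since $N(S)+v(S)$ is continuous and nondecreasing in $\xi$, the voltage $v(S)$ sweeps $(-1,0)$ on some subinterval of $[0,M]$.

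Next we bound the speed of this sweep. Consecutive spikes satisfy $\int_{t_n}^{t_{n+1}}e^tu\,dt=e^{t_n}$. Hence $e^{t_n-t_{n+1}}=u_n/(1+u_n)$ for some value $u_n$ taken by $u$ between them. Differentiating the integral equation, with $w_n=-\partial_\xi t_n\ge0$, gives
\[
 w_{n+1}\le\gamma_nw_n+\frac{d}{u(t_{n+1})(1+u_n)},\qquad
 \gamma_n=\frac{u_n}{u(t_{n+1})}\;\frac{1+u(t_n)}{1+u_n}.
\]
In the same way, $\int_0^{t_1}e^tu\,dt=|v(0)|$ gives $w_1\le4Rd/[a(a+1)]$.

Over one interspike interval $u$ varies by at most $Cd\,n_*^{-1/3}$, and there are at most $2n_*$ such intervals. By eq.~(\ref{eq:scales}),
\[
 \sum_n|\ln\gamma_n|\le Cn_*\frac da\,n_*^{-1/3}\le C(1+\ell)e^{-\ell/9}\le C .
\]
It follows that $w_n\le Cn_*d/[a(a+1)]=C\ell$.

Let $t_n$ be the last spike before $S$. Then $(1+u_*)e^{t_n-S}=u_*-v(S)$ for some $u_*\in[a/2,2a]$, and so
\[
 \partial_\xi v(S)\le e^{t_n-S}\big(1+u(t_n)\big)w_n+2\ell d\le C\ell\,\big(a-v(S)\big).
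\]
On $\mathcal G$, the conditional law of $v(S)$ therefore dominates a constant multiple of the probability density $1/[\ell(a-v)]$ on $(-1,0)$. This density, the event $\mathcal G$ and the value $z(S)$ do not depend on the initial voltage. This settles Case 1.

\smallskip
{\it Case 2: $a<A\varepsilon^{2/3}$.} Take $S=T$, so that $d=\varepsilon^{2/3}=1/T$. Let $\varphi$ be the tent of height $1$ on $[1/2,1]$, and put $M'=12R+1$.

The function $\psi(y)=\sinh(\delta y)/\delta\ge y$ has bounded Cameron-Martin norm. It is orthogonal to $\varphi$, because $\psi''=\delta^2\psi$. A shift of the noise by $-2(C_1+A+M')\psi$ thus carries $\mathcal G$ into the event that $\tilde g\le-A-M'$ on $[1/2,1]$. By the Cameron-Martin formula, this event has probability bounded below.

On it, for $0\le\xi\le M'$, the input is negative on $[T/2,T]$ and neither solution fires there. So $v(T)$ and $\hat v(T)$ are affine in $\xi$, with a common slope at least $dTe^{-T/2}\int\varphi=e^{-T/2}/4$. By Lemma \ref{lem:path}(a) they differ by at most $3Re^{-T/2}$. A change of $\xi$ by at most $12R$ compensates this difference. The two conditional laws therefore share the image of a $\xi$-interval of length at least $1$.
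\end{pf}

\begin{pf}[Proof of Theorem \ref{th:forget}]
A Gaussian integral gives $P_tZ_l\le\sqrt2\exp(-\frac14z_l^2\tanh\alpha_lt)Z_l$. Treating $Z_l\ge1$ and $Z_l<1$ separately, we get $P_TZ_l\le Z_l/4+\sqrt2$. Also
\begin{equation}
 \alpha_lTz_l^2\le C\big(1+\ln(1+Z_l)\big).
 \label{eq:zW}
\end{equation}
With Lemma \ref{lem:path}(c) and eq.~(\ref{eq:osc}), this gives $P_TY\le e^{-T}Y+\frac14\sum_lZ_l+C$. Since $T\ge D^{-2/3}$, there are constants $\gamma<1$ and $C_2$ with $P_{2T}W\le\gamma W+C_2$. Similarly $P_tW\le C(1+W)$ for $t\le2T$.

Let $x,\hat x$ have the same $z$, and put $w=W(x)+W(\hat x)$. If $w\le4C_2/(1-\gamma)$, then by eq.~(\ref{eq:zW}) and Lemma \ref{lem:overlap} their laws at time $2T$ have a common part of mass at least a constant $p>0$.

Under the additional hypothesis this remains true when only $z_1$ agrees. Indeed, for $l\ge2$ the $z_l(T)$ then have bounded means and variances bounded below. Using the same $B_1$, we can couple the two processes so that $z(T)$ agrees with probability bounded below. By Markov's inequality we may also require $W$ to be bounded at time $T$. We then apply Lemma \ref{lem:overlap} on $[T,2T]$.

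We finish as in the proof of Harris' theorem in \cite{HM}. Use the equivalent norm $\|m\|_\beta=\int(1+\beta W)d|m|$, with $\beta=p/(2C_2)$. Then
\[
 \|(\delta_x-\delta_{\hat x})P_{2T}\|_\beta\le
 \begin{cases}2-p+\gamma\beta w,& w\le4C_2/(1-\gamma),\\[2pt]
 2+\frac12(1+\gamma)\beta w,&\mbox{otherwise.}\end{cases}
\]
Both bounds are at most $\bar\gamma(2+\beta w)$ for a constant $\bar\gamma<1$. The positive and negative parts of $m$ have equal marginals, so they can be coupled with equal $z$ (or equal $z_1$). Integrating gives $\|mP_{2T}\|_\beta\le\bar\gamma\|m\|_\beta$. Iteration gives eq.~(\ref{eq:forget}).
\end{pf}

\head{The spectrum.} We return to arbitrary parameters. Fix $0<\theta\le1/4$, with $\theta=1/4$ unless stated otherwise, and put $\W=\exp(Y+\theta|z|^2)$. Let $\M$ be the Banach space of complex measures with norm $\int\W\,d|m|$, and let $\M_0$ be its closed subspace of hidden measures. Write $P=P_1$.

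\begin{lemma}\label{lem:compact}
For every $t>0$, $P_t$ is a compact operator on $\M$.
\end{lemma}

\begin{pf}
For $0<\beta<1/2$ one has $\E_xe^{\beta z_l(t)^2}=Ce^{\beta'z_l^2}$, where $\beta'=\beta e^{-2\alpha_lt}/[1-2\beta(1-e^{-2\alpha_lt})]<\beta$. With Lemma \ref{lem:path}(c), eq.~(\ref{eq:osc}) and H\"older's inequality, this gives an exponent $p>1$ such that
\begin{equation}
 \E_x\W(X_t)^p\le C\,\W(x).
 \label{eq:super}
\end{equation}
It suffices to show that the measures $P_t(x,\cdot)/\W(x)$ form a totally bounded subset of $\M$. By eq.~(\ref{eq:super}), their norms tend to zero as $\W(x)\to\infty$. For $x$ in a set $\{\W\le R\}$, the same bound makes $\W(X_t)$ uniformly integrable. It remains to prove total boundedness in total variation for such $x$.

By Lemma \ref{lem:path}(b), $\E_xN(t)\le C$. Divide $(0,t]$ into $n$ intervals of length $h=t/n$. One of them, say $(jh,jh+h]$, contains a spike with probability at most $C/n$. Let $Q_h$ be the nondegenerate Gaussian kernel of eq.~(\ref{eq:norm}) without threshold, restricted to final states with $v<0$. Then $P_t(x,\cdot)$ lies within $2C/n$ of $\delta_xP_{jh}Q_hP_{t-jh-h}$. The measures $\delta_xP_{jh}$ are tight in $\mathbb R^{q+1}$, and $Q_h(x',\cdot)$ is continuous in $x'$ in total variation. So, for each of the finitely many $j$, these approximants form a totally bounded set.
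\end{pf}

This also yields a stationary state. By eq.~(\ref{eq:super}) the powers of $P$ are bounded. The Ces\`aro means of $\delta_xP^n$ therefore have a limit point, whose average over one unit of time is a stationary law $\pi$. For the pair, the couplings of the two stationary laws form a weakly compact convex set, preserved by the dynamics. The dynamics is weakly continuous on this set. Indeed, for fixed noise it acts on the two cells separately, and with fixed marginals one can approximate bounded measurable functions of either cell by continuous ones. The Markov-Kakutani theorem gives a stationary coupling.

Put $F_\lambda(x)=\E_x\sum_{0<t_n\le1}e^{-\lambda t_n}$. Splitting eq.~(\ref{eq:K}) into unit intervals gives
\begin{equation}
 \hat K_{ij}(\lambda)=m_{ij}\,(1-e^{-\lambda}P)^{-1}(F_\lambda),
 \label{eq:laplace}
\end{equation}
where $P$ and $F_\lambda$ belong to cell $j$. By Lemma \ref{lem:compact}, the right side is meromorphic on $\mathbb C$.

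The Hermite products $h_k(z)=\prod_l{\rm He}_{k_l}(z_l)$, for multi-indices $k$, satisfy $P_th_k=e^{-t\,k\cdot\alpha}h_k$. Call type $l$ {\em isolated} if $1/\tau_l$ is not a sum of two or more of the numbers $1/\tau_1,\dots,1/\tau_q$, repetitions allowed. Type $1$ is always isolated. Call a number {\em resonant} if it is an eigenvalue of $P$ on $\M_0$.

\begin{lemma}\label{lem:factor}
A nonresonant $\zeta\ne0$ is an eigenvalue of $P$ with algebraic multiplicity equal to the number of $k$ such that $e^{-k\cdot\alpha}=\zeta$. Suppose that type $l$ is isolated and $e^{-\alpha_l}$ is nonresonant for cell $j$. Let $\pi_l$ be the eigenmeasure with $\pi_l(z_l)=1$, and put $b_l^j=\pi_l(F_{-\alpha_l})$. Then $\hat K_{ij}$ has at most a simple pole at $-\alpha_l$, with residue
\begin{equation}
 R_{jj}=a_l^jb_l^j,\qquad R_{ij}=c_l\,a_l^ib_l^j\quad(i\ne j).
 \label{eq:factor}
\end{equation}
\end{lemma}

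\begin{pf}
A generalized eigenmeasure for $\zeta$ annihilates every $h_k$ with $e^{-k\cdot\alpha}\ne\zeta$. If it annihilates the remaining $h_k$ too, it is hidden, since a measure that integrates $e^{\theta|z|^2}$ is determined by its moments. It then vanishes by nonresonance. Conversely, the remaining $h_k$ are independent eigenvectors of the adjoint. This proves the first claim.

For $\zeta=e^{-\alpha_l}$, the spectral projection is therefore $m\mapsto m(z_l)\pi_l$. Insert it in eq.~(\ref{eq:laplace}) and use Lemma \ref{lem:mehler}.
\end{pf}

To obtain eq.~(\ref{eq:main}) we must exclude resonance and show that the amplitudes do not vanish. Theorem \ref{th:forget} allows us to express the amplitudes through spike counts.

\begin{lemma}\label{lem:amp}
In the setting of Theorem \ref{th:forget}, let type $l$ be isolated and $\alpha_lT\le\kappa/2$. Then no number of modulus at least $e^{-\alpha_l}$ is resonant. With $\tau=1/\alpha_l$ and stationary expectations,
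\begin{equation}
 (1-e^{-1})\,a_l=\frac{\E[z_l(\tau)N(\tau)]}{\tau},\qquad
 (1-e^{-1})\,b_l=\frac{\E[z_l(0)N(\tau)]+O(1)}{\tau},
 \label{eq:amp}
\end{equation}
where the $O(1)$ depends only on $q$ and $D$.
\end{lemma}

\begin{pf}
By eq.~(\ref{eq:forget}), resonant numbers have modulus at most $e^{-\kappa/T}$. The formula for $a_l$ holds because, given the past at a spike time $t_n\le\tau$, the mean of $z_l(\tau)$ is $z_l(t_n)e^{-\alpha_l(\tau-t_n)}$.

Since $P_t$ commutes with $P$, we have $\pi_lP_t=e^{-\alpha_lt}\pi_l$. The mean spike measure generated by $\pi_l$, multiplied by $e^{\alpha_lt}$, is thus translation invariant. That spike measure is therefore $b_le^{-\alpha_lt}dt$.

The measure $m=\pi_l-z_l\pi$ is hidden. So is
\[
 m'=m-e^{\alpha_lT}mP_T=e^{\alpha_lT}(z_l\pi)P_T-z_l\pi,
\]
and $\|m'\|\le C$ by eq.~(\ref{eq:mom}). Then $m=\sum_{n\ge0}e^{n\alpha_lT}m'P_{nT}$, and eq.~(\ref{eq:forget}) gives $\|m\|\le C$. By Lemma \ref{lem:path}(a), replacing the initial voltage by $\min(u,0)-1$ changes the count by at most $Y+2$. The new mean count depends on $z$ alone, so $m$ annihilates it. Hence $|\int\E_xN(\tau)\,m(dx)|\le2\|m\|$, which is the formula for $b_l$.
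\end{pf}

\head{The shared fractions.} We can now prove eq.~(\ref{eq:main}) without a separation of time scales. We continue analytically from slow synapses, keeping the ratios $\sigma_l/\tau_l$ fixed.

\begin{theorem}\label{th:res}
For all parameter values, the four transforms $\hat K_{ij}$ extend meromorphically to $\mathbb C$. Let type $l$ be isolated. Multiply all the synaptic decay times and all the $\sigma$'s of both cells by a common factor $r>0$. For every $r$ outside a bounded set with no accumulation point in $(0,\infty)$, each $\hat K_{ij}$ has at most a simple pole at $-1/\tau_l$, where $\tau_l$ is the rescaled decay time. The residues satisfy $R_{11}R_{22}\ne0$ and
\[
 c_l^2=\frac{R_{12}R_{21}}{R_{11}R_{22}} .
\]
The exceptional set does not depend on the shared fractions.
\end{theorem}

\begin{pf}
The continuation is eq.~(\ref{eq:laplace}). By Lemma \ref{lem:factor}, it suffices to show for a single cell that, outside such a set of $r$, the number $e^{-\alpha_l}$ is nonresonant and $a_lb_l\ne0$. Along the family, $\bar u$, $T$ and the $\varepsilon$'s are fixed, the $\alpha$'s are proportional to $1/r$, and the $s$'s are proportional to $\sqrt r$.

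For large $r$, Lemma \ref{lem:amp} applies with a fixed $D$. Since $|u-v-u^+|=Y$, eqs.~(\ref{eq:balance}) and (\ref{eq:mom}) give $N(\tau)=\int_0^\tau u^+dt+O(\tau)$ in $L^2$. Gaussian integration by parts gives $\E[z_l(t')u^+(t)]=s_le^{-\alpha_l|t-t'|}\Pr(u>0)$. By eq.~(\ref{eq:amp}), both $a_l$ and $b_l$ equal $s_l\Pr(u>0)+O(1)$. They tend to infinity, because $\Pr(u>0)\to1/2$. The claim therefore holds for all $r\ge r_*$, for some $r_*$.

For $r\le r_*$, use the coordinates $y_l=s_lz_l$ and keep the space $\M$ that belongs to $r_*$. This amounts to taking $\theta=r/(4r_*)$. The subspace $\M_0$ does not depend on $r$. By Girsanov's theorem, changing the rates from $\alpha$ to $\alpha'$ multiplies the law of the path on $[0,1]$ by
\[
 L=\exp\Big\{-\sum_{l'}\frac{\alpha'_{l'}-\alpha_{l'}}{2\varepsilon_{l'}^2}
 \Big[y_{l'}(1)^2-y_{l'}(0)^2-\varepsilon_{l'}^2+(\alpha'_{l'}+\alpha_{l'})\int_0^1y_{l'}^2\,dt\Big]\Big\}.
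\]
This is entire in $\alpha'$. For any $\beta>0$, it is bounded by $C\exp(\beta\sup_{[0,1]}|z|^2)$ when $\alpha'$ is complex and close enough to $\alpha$. For small $\beta$, H\"older's inequality and eq.~(\ref{eq:super}) give
\[
 \E_x[\W(X_1)|L|]\le C\,\W(x)^{1/p}e^{2\beta|z|^2}\le C\,\W(x).
\]
So $P$ extends to a holomorphic family of bounded operators on a connected complex neighborhood of $(0,r_*]$. These operators are compact, since their classes modulo compact operators vanish for real $r$. The same argument makes $F_{-\alpha_l}$ and $\E_x\sum_{t_n\le1}z_l(t_n)$ holomorphic in $r$, as functionals on $\M$.

Let $k$ be the multi-index with $h_k=1$ or with $h_k=z_l$. Let $\mathcal A$ be the restriction of $1-e^{k\cdot\alpha}P$ to $\M_0$. It is invertible at $r_*$, by Lemma \ref{lem:amp}. The analytic Fredholm theorem \cite{St} states that a holomorphic family of the form identity plus compact, defined on a connected domain and invertible at one point, is invertible off a discrete set and has a meromorphic inverse. Thus resonance occurs only on a discrete set.

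Let $m$ be the product of $\delta_{-1}(dv)$ and of $h_k$ times the stationary Gaussian law. It is holomorphic in $r$, and $m(1-e^{k\cdot\alpha}P)$ is hidden. The normalized eigenmeasure is
\[
 m-m\,(1-e^{k\cdot\alpha}P)\,\mathcal A^{-1}.
\]
Hence $\pi$ and $\pi_l$, and with them $a_l$ and $b_l$, are meromorphic in $r$. The amplitudes do not vanish at $r_*$, so their zeros are isolated.
\end{pf}

For identical cells the formula is simply $c_l=R_{12}/R_{11}$. Because each isolated type has its own pole, the shared fractions of different types are obtained separately from the same four correlograms.

\head{The shift law and the correlation coefficient.} With a slow synapse no analytic continuation is needed. Fix any bin width $h>0$, and let $G_{ij}(t)=K_{ij}((t,t+h])-\nu_i\nu_jh$ be the binned correlogram minus its chance level.

\begin{theorem}\label{th:slow}
Let $\tau_1$ grow, keeping fixed in both cells the variance $\sigma_1^2/(2\tau_1)$ of the slow current and all the other parameters. There are $C,\kappa>0$ such that the following hold for every sufficiently large $\tau_1$.

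(a) For any two cells,
\begin{equation}
 c_1^2=\lim_{t\to\infty}\frac{G_{12}(t)\,G_{21}(t)}{G_{11}(t)\,G_{22}(t)} .
 \label{eq:tails}
\end{equation}

(b) For identical cells with $c_1>0$, let $t_c=\tau_1\ln(1/c_1)$. For every $t\ge0$, the total variation on $(t,\infty)$ of $K_{12}-K_{11}(t_c+\cdot)$ is at most
\begin{equation}
 C\sqrt{\tau_1T_*}\;e^{-\kappa t/T_*}.
 \label{eq:shift}
\end{equation}
Here $T_*$ is proportional to $\tau_1^{1/3}$ if $q=1$, and stays bounded if $q\ge2$.
\end{theorem}

In the notation of \cite{MP}, the quantity bounded in (b) is $\int_t^\infty|CC(t')-\nu C(t'+t_c)|\,dt'$. The shared fractions of the faster types are arbitrary.

\begin{pf}
All the hypotheses of Theorem \ref{th:forget} hold with a fixed $D$, and $\alpha_1T\to0$.

(a) By Lemmas \ref{lem:factor} and \ref{lem:amp}, the eigenvalues $1$ and $e^{-\alpha_1}$ of $P$ are simple, and the rest of the spectrum lies in a disc of radius less than $e^{-\alpha_1}$. The spike measures generated by $\pi$ and $\pi_1$ are $\nu\,dt$ and $b_1e^{-\alpha_1t}dt$. So eq.~(\ref{eq:K}) gives
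\[
 G_{ij}(t)=R_{ij}\int_t^{t+h}e^{-t'/\tau_1}dt'+o(e^{-t/\tau_1}).
\]
In view of eq.~(\ref{eq:factor}), it remains to show that $a_1b_1\ne0$ for each cell.

Let $\Phi(a)$ be the mean rate when $\bar u+s_1z_1$ is replaced by the constant $a$. It is $f(a)$ if $q=1$, and otherwise the stationary rate of a cell with $q-1$ types. By Lemma \ref{lem:path} it is finite and nondecreasing. It is not constant, since $\Phi(a)\ge a$ by eq.~(\ref{eq:balance}).

Put $\tau=1/\alpha_1$ and write $z_1(t)=\tilde z(t/\tau)$, with $\tilde z$ a fixed Ornstein-Uhlenbeck process. Cut $[0,\tau]$ into a fixed number of equal pieces. On each, compare with the inputs in which $z_1$ is frozen at its minimum and at its maximum. By Lemma \ref{lem:path}(a) and eq.~(\ref{eq:mom}), the voltages at the starts of the pieces affect the counts by $O(1)$ in $L^2$. Hence, up to an error that tends to zero in probability, $\E[N(\tau)\,|\,\tilde z]/\tau$ lies between the lower and upper Riemann sums of $y\mapsto\Phi(\bar u+s_1\tilde z(y))$ on $[0,1]$.

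This function is almost surely Riemann integrable, because $\Phi$ has at most countably many discontinuities and $\tilde z$ spends no time in a countable set. Also $N(\tau)/\tau$ is bounded in $L^4$, by Lemma \ref{lem:path}(b). Refining the partition and using eq.~(\ref{eq:amp}), we find that both $a_1$ and $b_1$ tend to $\E[z_1\Phi(\bar u+s_1z_1)]>0$.

(b) By Lemma \ref{lem:mehler}, the measure $m=m_{12}-m_{11}P_{t_c}$ has zero $z_1$-marginal. By eq.~(\ref{eq:mom}) and H\"older's inequality, $\|m\|\le C$. By eq.~(\ref{eq:K}), $K_{12}-K_{11}(t_c+\cdot)$ is the mean spike measure generated by $m$. Lemma \ref{lem:path}(b) and eqs.~(\ref{eq:osc}) and (\ref{eq:zW}) give $\E_xN(1)\le C(\alpha_1T)^{-1/2}(1+W(x))$. The total variation on $(t,\infty)$ is therefore at most
\[
 C(\alpha_1T)^{-1/2}\sum_{n\ge0}\|mP_{t+n}\|\le C\sqrt{T/\alpha_1}\;e^{-\kappa t/T},
\]
by Theorem \ref{th:forget}. Restoring units gives eq.~(\ref{eq:shift}).
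\end{pf}

A cumulative form of the shift law holds in the model of \cite{MP} for all parameters, with an explicit error. It bears on the curve proposed there for estimating $c$. As in \cite{MP}, the count correlation $\rho$ and the Fano factor $F_N$ are related by $F_N\rho=(2/\nu)\int_0^\infty(CC-\nu^2)\,dt$.

\begin{proposition}
Let $q=1$, let the cells be identical, and let $0<c_1<1$. Average $\lceil(\Theta-V)/(\Theta-H)\rceil$ over the spikes of the other cell, and also over the times $t_c$ after the cell's own spikes. Let $\bar n$ be the larger of the two averages. Then, for all $t>0$,
\begin{equation}
 \big|K_{12}((0,t])-K_{11}((t_c,t_c+t])\big|\le\nu\bar n,\qquad
 \Big|F_N\rho-2\int_{t_c}^\infty\big(C(t')-\nu\big)dt'\Big|\le2\bar n .
\end{equation}
\end{proposition}

\begin{pf}
By Lemma \ref{lem:mehler}, we can couple $m_{12}$ and $m_{11}P_{t_c}$ with equal $z$. Drive both states with the same input. Lemma \ref{lem:path}(a) gives $-\lceil|v(0)|\rceil\le N-\hat N\le\lceil|\hat v(0)|\rceil$, and the first bound follows from eq.~(\ref{eq:K}). Theorem \ref{th:forget} holds for some $D$. With Lemma \ref{lem:factor}, it shows that the $G_{ij}$ decay exponentially. We may therefore let $t\to\infty$.
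\end{pf}

The quantity averaged in $\bar n$ equals $1$ whenever $V\ge H$. If excursions below the reset are rare, the two spike-triggered cumulative counts thus differ by at most about one spike. When $F_N$ is also large, the whole curve $\rho(c)$ is given, within $2\bar n/F_N$, by the autocorrelogram of a single cell.

These results concern exact correlograms, and we have not estimated how long a recording must be to resolve them. Theorem \ref{th:res} requires $\tau_l$ to be known, and a residue lying behind slower modes may be hard to extract from data. Theorem \ref{th:slow} needs only the tails, but we have not computed how large $\tau_1$ must be. Within these limits, the shared input of two LIF neurons can be read from their spikes without first determining the cells.

\end{document}
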